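# Monotonicity of Multiplicative Updates: A Classification of Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every Bregman divergence suggests a multiplicative update for nonnegative matrix approximation (NNMA). Sra and Dhillon proved a descent inequality for this update for three divergences and asked about the others. Later work established descent for the β-divergences with $0\le\beta\le2$. In this report we give a necessary and sufficient condition, valid for every smooth generator, for the descent inequality to hold with any prescribed constant. We then replace nonnegative vectors by positive semidefinite matrices and solve the resulting noncommutative problem as well. There the update is monotonic exactly when the generator $\varphi$ is quadratic, or $\varphi'$ is operator monotone and $x\varphi''(x)$ is nonincreasing. The best constant is explicit. Examples include sums of β-divergences, the negative binomial divergence, and the quantum relative entropy.

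**Keywords:** Nonnegative matrix factorization, Bregman divergence, multiplicative updates, operator monotone functions, von Neumann divergence.

## 1 Introduction

The loss used to fit a model should reflect the noise in the data. Counts, power spectra and covariance matrices call for different losses, and it is convenient to have one algorithm for all of them. For nonnegative models the natural candidate is the multiplicative update, which scales each variable by the ratio of the negative and positive parts of its partial derivative. It has no step size to tune, so one needs to know in advance whether it decreases the loss.

Let $F(c)=D_\varphi(a;Bc)$, where $D_\varphi$ is a Bregman divergence, and let $d$ result from updating $c$. Sra and Dhillon [2006, Lemma 5] proved that

$$F(c)-F(d)\ \ge\ D_\varphi(Bd;Bc) \tag{1.1}$$

for $\varphi(x)=\frac12x^2$, $x\log x$ and $-\log x$, and left other generators open. Kompass [2007] and Févotte and Idier [2011] together proved $F(d)\le F(c)$ along the one-parameter family joining these three. We determine the whole class, both for vectors and for matrices that need not commute.

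### 1.1 Main contributions

1. For each $\kappa\in[0,1]$, Theorem 4 characterizes the generators for which (1.1) holds with a factor $\kappa$ on the right. The case $\kappa=1$ answers the question of Sra and Dhillon, and $\kappa=0$ is ordinary monotonicity.
2. Theorem 7 gives the corresponding classification for matrix Bregman divergences, with the best constant. In particular, the Lee–Seung KL update has a monotonic extension to the quantum relative entropy.
3. We compute the best constant for every finite sum of β-divergences, and decide which sums give descent at all.
4. For matrix β-divergences with $1<\beta<2$, descent fails. We find exactly which damping exponents restore it.

These results concern the decrease of the objective. We make no claim about convergence of the iterates.

### 1.2 Summary of the remainder

Section 2 states the two problems. Section 3 constructs test instances (§3.1), proves the classifications (§§3.2–3.3), and treats damping and the second factor (§3.4). Section 4 contains examples, and Section 5 reviews earlier work.

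## 2 Problem formulation

### 2.1 Bregman divergences

Throughout, $\varphi\in C^3(0,\infty)$, $\psi=\varphi'$ and $\zeta=\varphi''>0$. Put

$$\chi(x)=x\psi(x)-\varphi(x),\qquad \beta(x)=2+\frac{x\zeta'(x)}{\zeta(x)},$$

so that $\chi'=x\zeta$ and $\chi''=(\beta-1)\zeta$. We call $\beta(\cdot)$ the *index* of $\varphi$. The β-divergences are the divergences of constant index.

For scalars, $D_\varphi(x;y)=\varphi(x)-\varphi(y)-\psi(y)(x-y)$, and for vectors we sum over the entries. For Hermitian $X,Y\succ0$ with orthonormal eigenvectors $u_i,v_j$ and eigenvalues $x_i,y_j$,

$$D_\varphi(X;Y)=\operatorname{Tr}\big[\varphi(X)-\varphi(Y)-\psi(Y)(X-Y)\big]=\sum_{ij}|u_i^*v_j|^2D_\varphi(x_i;y_j). \tag{2.1}$$

This expression is linear in the generator, and is nonnegative whenever the generator is convex.

Let $L_Y$ be the Fréchet derivative of the matrix function $\psi$ at $Y$. In an eigenbasis of $Y$ it multiplies entries by the divided differences of $\psi$ [Bhatia, 1997, Chapter V]. Hence it is self-adjoint for the trace inner product, with $L_Y(I)=\zeta(Y)$ and $L_Y(Y)=Y\zeta(Y)$.

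### 2.2 The problems

We study an elementwise problem and a spectral problem:

$$\min_{c}\ F(c)=D_\varphi(a;Bc), \tag{E}$$

$$\min_{c}\ F(c)=D_\varphi\Big(A;\sum_{j=1}^Kc_jB_j\Big). \tag{S}$$

In both, the current iterate satisfies $c>0$. In (E), $a>0$, and $B\ge0$ has no zero row or column. In (S), $A\succ0$, and the $B_j\succeq0$ are nonzero with positive definite sum. Thus (E) is the diagonal case of (S).

Write $X_j=c_jB_j$ and $Y=\sum_jX_j$. Since $\partial F/\partial c_j=\operatorname{Tr}[(Y-A)L_Y(B_j)]$, the multiplicative update is

$$d_j=t_jc_j,\qquad t_j=\frac{\operatorname{Tr}[A\,L_Y(X_j)]}{\operatorname{Tr}[Y\zeta(Y)X_j]}. \tag{2.2}$$

For (E) this is update (3.20) of Sra and Dhillon. We denote the new approximant by $Z=\sum_jd_jB_j$.

**Definition 1 (Monotonicity).** *Let $\kappa\in[0,1]$. The generator $\varphi$ is $\kappa$-monotonic for (E), respectively (S), if every instance of that problem, of any size, satisfies $d>0$ and*

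$$F(c)-F(d)\ge\kappa\,D_\varphi(Z;Y).$$

No constant above $1$ is possible, because $Z=A$ for $1\times1$ instances.

## 3 Monotonicity of the updates

Fix $\kappa\in[0,1]$. We must determine the sign of $\Gamma=F(c)-F(d)-\kappa D_\varphi(Z;Y)$, which equals

$$\Gamma=\operatorname{Tr}A\big(\psi(Z)-\psi(Y)\big)-\operatorname{Tr}\big(\chi(Z)-\chi(Y)\big)-\kappa D_\varphi(Z;Y). \tag{3.1}$$

This formula also makes sense for singular $A$. For $y,t>0$ define

$$q_y(u)=\frac{\zeta(yu)}{\zeta(y)},\qquad g_y(t)=\int_1^tq_y(u)\,du,\qquad h_y(t)=\int_1^t\big((1-\kappa)u+\kappa t\big)q_y(u)\,du .$$

For scalars $Y=y$, $A=ry$ and $Z=ty$, formula (3.1) becomes

$$\Gamma=y^2\zeta(y)\,\big[r\,g_y(t)-h_y(t)\big]. \tag{3.2}$$

The functions $g_y$, $tg_y$ and $h_y$ have value $0$ and slope $1$ at $t=1$. Their second derivatives are

$$g_y''=\frac{\beta(yt)-2}{t}\,q_y,\qquad (tg_y)''=\beta(yt)\,q_y,\qquad h_y''=\big(\beta(yt)-1+\kappa\big)q_y. \tag{3.3}$$

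### 3.1 Test instances

Our necessary conditions come from instances with $K=2$ whose multipliers we can prescribe. A *block* is a triple $(A,X_1,X_2)$ of positive semidefinite matrices with $X_1+X_2\succ0$. Given finitely many blocks with positive weights, form the weighted sums of their numerators and of their denominators in (2.2). The quotients are common multipliers $t_1,t_2$, which we apply to every block.

**Lemma 2 (Weighted blocks).** *If $\varphi$ is $\kappa$-monotonic for (S) and these sums are positive, then the weighted sum of the quantities (3.1) is nonnegative. If all blocks are $1\times1$, it suffices that $\varphi$ be $\kappa$-monotonic for (E).*

*Proof.* For integer weights and positive definite data, apply Definition 1 to the direct sum that repeats each block according to its weight. Rational weights follow by scaling. Real weights and singular data follow by continuity of the multipliers and of (3.1). □

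For $y,w>0$, $r\ge0$ and a probability vector $p$, the *row* $(y,r,p,w)$ is the scalar block $(ry,p_1y,p_2y)$ with weight $w/(y^2\zeta(y))$. It adds $wrp_j$ to the $j$th numerator and $wp_j$ to the $j$th denominator. By (3.2), it adds $w[rg_y(\bar t)-h_y(\bar t)]$ to the total $\Gamma$, where $\bar t=\sum_jp_jt_j$. Below, $e_1,e_2$ are the coordinate vectors.

**Lemma 3 (Test inequalities).** *Let $y_0,y_1,y_2,t_1,t_2>0$.*

*(a) Let $\varphi$ be $\kappa$-monotonic for (S). Let $X_1,X_2\succeq0$, $Y=X_1+X_2\succ0$ and $Z=t_1X_1+t_2X_2$. If a vector $v$ satisfies $\nu_j:=v^*L_Y(X_j)v>0$ for $j=1,2$, then*

$$v^*\big(\psi(Z)-\psi(Y)\big)v\ \ge\ \sum_{j=1}^2\nu_j\frac{h_{y_j}(t_j)}{t_j}. \tag{3.4}$$

*(b) Let $\varphi$ be $\kappa$-monotonic for (E). If $p_1,p_2>0$, $p_1+p_2=1$ and $\bar t=p_1t_1+p_2t_2$, then*

$$g_{y_0}(\bar t)\ \ge\ p_1\frac{h_{y_1}(t_1)}{t_1}+p_2\frac{h_{y_2}(t_2)}{t_2}, \tag{3.5}$$

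$$h_{y_0}(\bar t)\ \le\ p_1t_1\,g_{y_1}(t_1)+p_2t_2\,g_{y_2}(t_2). \tag{3.6}$$

*Proof.* For (a), take the block $(vv^*/\epsilon,X_1,X_2)$ with weight $\epsilon$, together with the two rows $(y_j,0,e_j,\nu_j/t_j)$. The $j$th multiplier is

$$\frac{\nu_j}{\nu_j/t_j+\epsilon\operatorname{Tr}[Y\zeta(Y)X_j]},$$

which tends to $t_j$ as $\epsilon\to0$. The total $\Gamma$ tends to the left side of (3.4) minus its right side. By Lemma 2 this limit is nonnegative.

The same argument with the scalars $X_j=p_jy_0$ and $v=1$ uses only (E). It gives (3.5) after division by $y_0\zeta(y_0)$.

For (3.6), take the row $(y_0,0,p,1)$ and the two rows $(y_j,\,p_jt_j/\epsilon,\,e_j,\,\epsilon)$. The multipliers $p_jt_j/(p_j+\epsilon)$ tend to $t_j$. The total $\Gamma$ tends to $\sum_jp_jt_jg_{y_j}(t_j)-h_{y_0}(\bar t)$, and Lemma 2 applies again. □

### 3.2 Monotonicity for Problem (E)

**Theorem 4 (Elementwise classification).** *A generator is $\kappa$-monotonic for (E) if and only if (3.5) and (3.6) hold for all $y_0,y_1,y_2,t_1,t_2>0$ and all positive probability vectors $(p_1,p_2)$. In that case*

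$$\beta(y)\ge0\quad\text{and}\quad\beta(y)-\beta(y')\le1-\kappa\qquad\text{for all }y,y'>0. \tag{3.7}$$

*Proof.* Necessity is Lemma 3(b). Assume now that (3.5) and (3.6) hold.

In (3.6), take $p_j=\frac12$, $t_{1,2}=1\pm\tau$ and $y_1=y_2=y$. Letting $\tau\to0$ gives $\beta(y)=(tg_y)''(1)\ge0$. Taking $t_1=t_2$ instead gives

$$h_y(t)\le t\,g_{y'}(t)\qquad\text{for all }y,y',t>0. \tag{3.8}$$

The two sides agree to first order at $t=1$. Comparing second derivatives by (3.3) completes the proof of (3.7). Inequality (3.8) also shows that $\inf_yg_y$ and $\sup_yh_y$ are finite everywhere.

We claim that there is a single function $\lambda$ such that

$$g_y(\bar t)\ge\sum_jp_j\lambda(t_j),\qquad h_y(\bar t)\le\sum_jp_jt_j\lambda(t_j) \tag{3.9}$$

for every $y$, all $t_1,\dots,t_K>0$ and every probability vector $p$, where $\bar t=\sum_jp_jt_j$. For fixed $t_j$ and $\bar t$, the admissible $p$ form a polytope whose vertices have at most two nonzero entries. So it suffices to check (3.9) for two points.

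CASE I. Suppose $\beta\le2$ everywhere, and put $\lambda=\inf_yg_y$. Each $g_y$ is concave by (3.3), which gives the first inequality. The second is (3.6) after taking the infimum over $y_1,y_2$.

CASE II. Suppose $\beta>2$ somewhere. Then (3.7) gives $\beta>1$ everywhere, so each $h_y$ is convex. Put $\lambda(t)=\sup_yh_y(t)/t$. Convexity gives the second inequality. The first is (3.5) after taking the supremum over $y_1,y_2$.

Now consider any instance of (E), and set

$$y_i=(Bc)_i,\qquad r_i=a_i/y_i,\qquad p_{ij}=b_{ij}c_j/y_i,\qquad w_i=y_i^2\zeta(y_i).$$

The multipliers (2.2) are positive and satisfy $\sum_iw_ip_{ij}(r_i-t_j)=0$. With $\bar t_i=\sum_jp_{ij}t_j$, formulas (3.2) and (3.9) give

$$\Gamma=\sum_iw_i\big[r_ig_{y_i}(\bar t_i)-h_{y_i}(\bar t_i)\big]\ \ge\ \sum_j\lambda(t_j)\sum_iw_ip_{ij}(r_i-t_j)=0.\qquad\square$$

In many cases the criterion can be read from the two numbers $\beta_-=\inf\beta$ and $\beta_+=\sup\beta$.

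**Corollary 5 (Sharp constants).** *The following hold for (E).*

1. *Inequality (1.1) holds in every instance if and only if the index is a constant in $[0,2]$.*
2. *If $0\le\beta_-<\beta_+\le1$, then $\varphi$ is $\kappa$-monotonic whenever*
$$\kappa\le\frac{1-\beta_+}{1-\beta_-}.$$
3. *If the index is a nonconstant monotone function, then both conditions in part 2 are also necessary for $\kappa$-monotonicity.*

*Proof.* Let $g^{[\alpha]},h^{[\alpha]}$ be the functions belonging to the constant index $\alpha$, for which $q_y(u)=u^{\alpha-2}$. In general $\log q_y(u)=\int_1^u(\beta(yw)-2)\,dw/w$. Hence, for finite $\beta_\pm$, we have $u^{\beta_--2}\le q_y(u)\le u^{\beta_+-2}$ for $u\ge1$, and the reverse for $u\le1$. Integration gives

$$g_y\ge g^{[\beta_-]},\qquad h_y\le h^{[\beta_+]}\qquad\text{on }(0,\infty).$$

If $0\le\beta_-\le2$, then $g^{[\beta_-]}$ is concave and $tg^{[\beta_-]}$ is convex. By Jensen's inequality, (3.5) and (3.6) then follow from

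$$f(t):=t\,g^{[\beta_-]}(t)-h^{[\beta_+]}(t)\ge0\qquad(t>0). \tag{3.10}$$

*Part 1.* For $\kappa=1$ we have $h_y=tg_y$, so a constant index in $[0,2]$ gives $f=0$. Conversely, (3.7) makes the index a nonnegative constant. Then (3.5) says that $g_y$ is concave, so this constant is at most $2$.

*Part 2.* It suffices to take $\kappa=(1-\beta_+)/(1-\beta_-)$. Integrating (3.3) gives

$$f'(t)=\frac{\beta_-}{1-\beta_-}\big(t^{\beta_+-1}-t^{\beta_--1}\big).$$

Thus $(t-1)f'(t)\ge0$. Since $f(1)=0$, this proves (3.10).

*Part 3.* Suppose $\varphi$ is $\kappa$-monotonic. By (3.7), $0\le\beta_-<\beta_+<\infty$. As $y$ tends to the two ends of $(0,\infty)$, $q_y(u)$ tends locally uniformly to the two powers $u^{\beta_\pm-2}$. So (3.8) implies (3.10).

If $\beta_+>1$, then $h^{[\beta_+]}(t)\ge(t^{\beta_+}-1)/\beta_+$ for $t\ge1$, whereas $tg^{[\beta_-]}(t)=o(t^{\beta_+})$ as $t\to\infty$. This contradicts (3.10), so $\beta_+\le1$. For $t\ge1$ we now have

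$$\kappa\,g^{[\beta_+]}(t)\le\frac{h^{[\beta_+]}(t)}{t}\le g^{[\beta_-]}(t)\le\frac1{1-\beta_-}.$$

As $t\to\infty$, $g^{[\beta_+]}(t)$ tends to $1/(1-\beta_+)$, or to infinity if $\beta_+=1$. The bound on $\kappa$ follows. □

#### 3.2.1 Remarks and observations

1. The test instances have two columns. Descent for $K=2$ therefore implies descent for every $K$.
2. Sra and Dhillon [2006] showed that their Conjecture 7 would imply (1.1) for $\varphi=x^p/p$. By Corollary 5, that conjecture is false for every $p>2$.
3. The generator $e^x$ behaved monotonically in their experiments. Its index $2+x$ violates (3.7), so some instances increase the objective.

### 3.3 Monotonicity for Problem (S)

A function $\psi$ is *operator monotone* if $X\succeq Y\succ0$ implies $\psi(X)\succeq\psi(Y)$ in every dimension. Equivalently, every $L_Y$ preserves positive semidefiniteness. By Loewner's theorem [Bhatia, 1997, Chapter V], this holds exactly when

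$$\psi(x)-\psi(y)=\omega(x-y)+\int_{[0,\infty)}\Big(\frac1{y+s}-\frac1{x+s}\Big)d\mu(s) \tag{3.11}$$

for some $\omega\ge0$ and some nonnegative measure $\mu$ with $\int(1+s)^{-2}d\mu<\infty$. In that case $\psi$ is concave, $\zeta\ge\omega$, and

$$L_Y(X)=\omega X+\int(Y+sI)^{-1}X(Y+sI)^{-1}d\mu(s). \tag{3.12}$$

The next lemma is a shifted form, with its remainder made explicit, of the inverse inequality used for LogDet objectives by Yoshii et al. [2013] and Zhou et al. [2019].

**Lemma 6 (Auxiliary inequality).** *Let $X_j\succeq0$, $Y=\sum_jX_j\succ0$, $t_j>0$ and $Z=\sum_jt_jX_j$. For $s\ge0$, put $R=(Y+sI)^{-1}$ and $W=(Z+sI)^{-1}$. Then*

$$R-W=\sum_j(1-t_j^{-1})RX_jR+E_s,$$

*where*

$$E_s=\sum_jt_j^{-1}(R-t_jW)X_j(R-t_jW)+s(R-W)^2\succeq0 .$$

*If instead $Z=\sum_j\tilde X_j$ with $\tilde X_j\succ0$, then $R-W\succeq\sum_jR(X_j-X_j\tilde X_j^{-1}X_j)R$.*

*Proof.* Expand $E_s$ and use $R(Y+sI)W=W(Y+sI)R=W(Z+sI)W=W$. This gives

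$$E_s=\sum_jt_j^{-1}RX_jR+sR^2-W.$$

The identity follows from $R=\sum_jRX_jR+sR^2$. For the last statement, expand in the same way the positive semidefinite matrix

$$\sum_j(RX_j-W\tilde X_j)\tilde X_j^{-1}(X_jR-\tilde X_jW)+s(R-W)^2.\qquad\square$$

**Theorem 7 (Spectral classification).** *A generator is $\kappa$-monotonic for (S) if and only if one of the following holds:*

*(I) $\varphi$ is quadratic;*

*(II) $\psi$ is operator monotone and $\beta(x)\le1-\kappa$ for all $x>0$.*

*In case (II) the best constant is therefore $1-\beta_+$. Moreover, in that case $F(d)<F(c)$ unless $d=c$.*

For $\kappa=0$, the bound on the index says exactly that $x\varphi''(x)$ is nonincreasing.

*Proof of sufficiency.* In both cases $L_Y(X_j)\succeq0$, and its trace $\operatorname{Tr}[\zeta(Y)X_j]$ is positive. Since $A\succ0$, we get $t_j>0$.

CASE I. We may take $\varphi=\frac12x^2$ and $\kappa=1$. The update gives $\operatorname{Tr}AX_j=t_j\operatorname{Tr}YX_j$, so

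$$\Gamma=\operatorname{Tr}(A-Z)(Z-Y)=\sum_{jk}(t_j-1)(t_j-t_k)\operatorname{Tr}X_jX_k=\frac12\sum_{jk}(t_j-t_k)^2\operatorname{Tr}X_jX_k\ge0 .$$

CASE II. Since $x\zeta(x)$ is nonincreasing and $\zeta\ge\omega$, we have $\omega=0$. Integrating Lemma 6 against $\mu$ gives

$$\operatorname{Tr}A\big(\psi(Z)-\psi(Y)\big)=\sum_j(1-t_j^{-1})\operatorname{Tr}[AL_Y(X_j)]+\int\operatorname{Tr}(AE_s)\,d\mu(s). \tag{3.13}$$

By (2.2), the sum over $j$ equals

$$\sum_j(t_j-1)\operatorname{Tr}[Y\zeta(Y)X_j]=\operatorname{Tr}[\chi'(Y)(Z-Y)].$$

Substitution into (3.1) yields the identity

$$F(c)-F(d)=D_{-\chi}(Z;Y)+\int\operatorname{Tr}(AE_s)\,d\mu(s). \tag{3.14}$$

The integral is nonnegative. Also $(-\chi-\kappa\varphi)''=(1-\beta-\kappa)\zeta\ge0$, so $D_{-\chi}\ge\kappa D_\varphi$ by (2.1). This proves $\kappa$-monotonicity.

Suppose that $F(d)=F(c)$. Both terms of (3.14) then vanish, so $E_s=0$ for $\mu$-almost every $s$. If $\mu((0,\infty))>0$, the term $s(R-W)^2$ forces $Z=Y$. Otherwise $\beta\equiv0$ and $D_{-\chi}=D_\varphi$, so again $Z=Y$. It follows that $E_s=\sum_jt_j^{-1}(1-t_j)^2RX_jR$. Since $\mu\ne0$, every $t_j$ equals $1$.

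*Proof of necessity.* Let $\varphi$ be $\kappa$-monotonic for (S).

*Step 1: $\psi$ is operator monotone.* Given $Y\succ0$ and a nonzero $X\succeq0$, take $X_1=\epsilon X$ and $X_2=Y-\epsilon X\succ0$ with $\epsilon>0$ small. Because $t_1>0$ for every $A\succ0$, we have $L_Y(X)\succeq0$. Hence (3.11) holds. If $\mu=0$ we are in case (I), so assume $\mu\ne0$.

*Step 2: $\omega=0$.* Take

$$Y=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad X_1=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad X_2=Y-X_1\succ0,\qquad v=\begin{pmatrix}1\\-1\end{pmatrix}.$$

By (3.12), $\nu_2>0$. Although $X_1v=0$, we also have

$$\nu_1=\frac12\int\Big(\frac1{1+s}-\frac1{2+s}\Big)^2d\mu(s)>0 .$$

Choose $t_1=t$ and $t_2=1$. Then $v^*Zv=3$ and $v^*v=2$. Scalar concavity of $\psi$, applied in an eigenbasis of $Z$, gives $v^*\psi(Z)v\le2\psi(3/2)$.

Now (3.4), with $y_1=y_2=1$, shows that $h_1(t)/t$ is bounded above. But $h_1(t)\ge\omega(t^2-1)/(2\zeta(1))$ for $t\ge1$. Hence $\omega=0$.

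*Step 3: $\beta\le1-\kappa$.* Fix $\tau\in(0,1)$, put $\sigma=\sqrt{1-\tau^2}$, and for $\Lambda>0$ let

$$Y=\begin{pmatrix}1&0\\0&\Lambda\end{pmatrix},\qquad S=\begin{pmatrix}\tau&\sigma\\\sigma&-\tau\end{pmatrix},\qquad X_{1,2}=\tfrac12Y^{1/2}(I\pm S)Y^{1/2}.$$

Since $S^2=I$, both $X_j$ are positive semidefinite. Take $t_{1,2}=1\pm\tau$ and $v=e_1$. Then $\nu_j=\zeta(1)t_j/2$, and

$$Z=\begin{pmatrix}1+\tau^2&\tau\sigma\sqrt\Lambda\\\tau\sigma\sqrt\Lambda&\sigma^2\Lambda\end{pmatrix}.$$

A Schur complement gives

$$v^*(Z+sI)^{-1}v=\frac1{1+s+\delta},\qquad\delta=\frac{\tau^2s}{\sigma^2\Lambda+s}\in[0,1].$$

By (3.11) with $\omega=0$, and dominated convergence,

$$v^*\big(\psi(Z)-\psi(Y)\big)v=\int\frac{\delta\,d\mu(s)}{(1+s)(1+s+\delta)}\longrightarrow0\qquad(\Lambda\to\infty).$$

The right side of (3.4) does not depend on $\Lambda$. Taking $y_1=y_2=y$, we conclude that

$$h_y(1+\tau)+h_y(1-\tau)\le0\qquad\text{for every }y>0.$$

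Divide by $\tau^2$ and let $\tau\to0$. By (3.3), $\beta(y)-1+\kappa\le0$. □

### 3.4 Further generalizations

#### 3.4.1 Damped updates

The β-divergences with $1<\beta<2$ satisfy (1.1), but by Theorem 7 they are not monotonic for (S). An exponent repairs this.

**Proposition 8 (Sharp damping).** *Let $\zeta(x)=x^{\beta-2}$ with $1<\beta<2$, and let $\gamma>0$. The update $d_j=t_j^\gamma c_j$ satisfies $F(d)\le F(c)$ in every instance of (S) if and only if $\gamma\le1/\beta$.*

*Proof.* Here $\psi$ is operator monotone with $\omega=0$, and $\chi=x^\beta/\beta$ up to a constant. Put

$$m_j=t_j^\gamma,\qquad w_j=\operatorname{Tr}Y^{\beta-1}X_j,\qquad G_j=Y^{-1/2}X_jY^{-1/2},\qquad T=\sum_jm_jG_j .$$

Since $G_j\succeq0$, $\sum_jG_j=I$ and $x^\beta$ is operator convex, the operator Jensen inequality gives $T^\beta\preceq\sum_jm_j^\beta G_j$ [Hansen and Pedersen, 2003]. The Araki–Lieb–Thirring inequality states that $\operatorname{Tr}(Y^{1/2}TY^{1/2})^\beta\le\operatorname{Tr}Y^\beta T^\beta$ for $Y,T\succeq0$ and $\beta\ge1$ [Araki, 1990]. Together they give $\operatorname{Tr}Z^\beta\le\sum_jm_j^\beta w_j$.

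Identity (3.13) holds for arbitrary positive multipliers. Applying it to the $m_j$ gives

$$F(c)-F(d)\ge\sum_jw_j\Big[t_j\Big(1-\frac1{m_j}\Big)-\frac{m_j^\beta-1}{\beta}\Big].$$

For fixed $t_j$, the bracket is concave in $m_j$ and vanishes at $m_j=1$. At $m_j=t_j^{1/\beta}$ it equals $((\beta-1)m_j^\beta+1)/\beta-m_j^{\beta-1}$, which is nonnegative by the weighted AM–GM inequality. It is therefore nonnegative between these points, which covers $\gamma\le1/\beta$.

Conversely, assume the damped update never increases $F$, and take $\kappa=0$. Lemma 2 holds for this update with the same proof. In the proof of Lemma 3(a), use the rows $(y_j,0,e_j,\nu_j/t_j^{1/\gamma})$. The damped multipliers then tend to the prescribed $t_j$, and we obtain (3.4) with denominators $t_j^{1/\gamma}$. The matrices of Step 2 now show that $(t^\beta-1)/t^{1/\gamma}$ is bounded above. Hence $\gamma\le1/\beta$. □

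#### 3.4.2 Updating the second factor

In NNMA, transposition turns the update of one factor into that of the other. The spectral model $A_n\approx Y_n=\sum_kc_{kn}B_k$ has no such symmetry, so the matrices $B_k$ need their own update. Assume $A_n,B_k\succ0$, $c_{kn}>0$, and case (II) of Theorem 7. Define the positive definite matrices

$$P_k=\sum_nc_{kn}L_{Y_n}(A_n),\qquad Q_k=\sum_nc_{kn}Y_n\zeta(Y_n),$$

and set

$$M_k=Q_k^{-1/2}\big(Q_k^{1/2}B_kP_kB_kQ_k^{1/2}\big)^{1/2}Q_k^{-1/2},\qquad\tilde B_k=M_kB_k^{-1}M_k. \tag{3.15}$$

For diagonal matrices this is the usual multiplicative update $\tilde B_k=B_kP_kQ_k^{-1}$.

**Proposition 9 (Second factor).** *With $Z_n=\sum_kc_{kn}\tilde B_k$,*

$$\sum_n\big[D_\varphi(A_n;Y_n)-D_\varphi(A_n;Z_n)\big]\ge\kappa\sum_nD_\varphi(Z_n;Y_n).$$

*Proof.* We have $M_kQ_kM_k=B_kP_kB_k$. By cyclicity of the trace,

$$\operatorname{Tr}P_kB_k=\operatorname{Tr}Q_k\tilde B_k,\qquad\operatorname{Tr}P_kB_k\tilde B_k^{-1}B_k=\operatorname{Tr}Q_kB_k.$$

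Integrate the last statement of Lemma 6 against $\mu$ and use self-adjointness of $L_{Y_n}$ to get

$$\sum_n\operatorname{Tr}A_n\big(\psi(Z_n)-\psi(Y_n)\big)\ge\sum_k\operatorname{Tr}P_k(B_k-B_k\tilde B_k^{-1}B_k)=\sum_k\operatorname{Tr}Q_k(\tilde B_k-B_k).$$

The last sum equals $\sum_n\operatorname{Tr}[\chi'(Y_n)(Z_n-Y_n)]$. As in (3.14), the decrease is therefore at least $\sum_nD_{-\chi}(Z_n;Y_n)\ge\kappa\sum_nD_\varphi(Z_n;Y_n)$. □

## 4 Examples

### 4.1 Sums of β-divergences

Let $\zeta(x)=\sum_kw_kx^{\beta_k-2}$ be a finite sum with $w_k>0$ and at least two distinct exponents. The index is the mean of the $\beta_k$ under weights proportional to $w_kx^{\beta_k}$. Its derivative in $\log x$ is their variance, so it increases from $\min_k\beta_k$ to $\max_k\beta_k$.

By Corollary 5, the update is monotonic for (E) exactly when all $\beta_k\in[0,1]$. In that range each summand of $\psi$ is operator monotone, so the same condition governs (S).

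Gillis et al. [2022] use this update for multi-objective NNMA, safeguarded by step halving. For positive data and exact arithmetic, the safeguard is unnecessary for any mixture of the KL and Itakura–Saito losses. It is needed on some instances for every proper mixture of the KL and Frobenius losses, although each of these alone satisfies (1.1).

### 4.2 Variance functions

A noise model with variance $V(x)$ at mean $x$ corresponds to $\zeta=1/V$. Let $V=\sum_kw_kx^{p_k}$ be a finite sum with $w_k>0$ and at least two distinct exponents. The index decreases from $2-\min_kp_k$ to $2-\max_kp_k$. The update is therefore monotonic for (E) exactly when all $p_k\in[1,2]$.

This excludes the Poisson–Gaussian variance $x+\theta$ and includes the negative binomial variance $x+x^2/\theta$, where $\theta>0$. For the latter, $\zeta(x)=\int_0^\theta(x+s)^{-2}ds$, so Theorem 7 applies too. At $\theta=1$ the matrix divergence is the Bose–Einstein relative entropy [Minervini et al., 2026].

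### 4.3 Quantum relative entropy

For $\varphi=x\log x$, (2.1) is the von Neumann divergence, and (2.2) reads

$$d_j=\frac{c_j}{\operatorname{Tr}B_j}\int_0^\infty\operatorname{Tr}\big[A(Y+sI)^{-1}B_j(Y+sI)^{-1}\big]\,ds .$$

If $A$ and the $B_j$ have unit trace, then $\sum_jd_j=\operatorname{Tr}[AL_Y(Y)]=1$. The update thus fits a mixture of quantum states to $A$, and it strictly decreases the relative entropy except at fixed points. Alternating it with (3.15) gives a monotonic factorization algorithm whose diagonal case is the Lee–Seung KL algorithm.

| Divergence | Best $\kappa$ for (E) | Best $\kappa$ for (S) |
|---|---|---|
| Frobenius | $1$ | $1$ |
| β-divergence, $1<\beta<2$ | $1$ | not monotonic |
| KL / von Neumann | $1$ | $0$ |
| β-divergence, $0\le\beta<1$ | $1$ | $1-\beta$ |
| Sum as in §4.1, all $\beta_k\in[0,1]$ | $(1-\beta_+)/(1-\beta_-)$ | $1-\beta_+$ |
| Any other sum as in §4.1 | not monotonic | not monotonic |
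| Negative binomial | $0$ | $0$ |
| Poisson–Gaussian variance | not monotonic | not monotonic |

Table 1: Best constants in Definition 1.

## 5 Brief Literature Review

### 5.1 Elementwise divergences

Lee and Seung [2000] proved descent for the Frobenius and KL losses, and Cao et al. [1999] treated the Itakura–Saito loss. Sra and Dhillon [2006] proved the stronger inequality (1.1) for these three. Kompass [2007] obtained descent for $1\le\beta\le2$.

The closest work to Theorem 4 is that of Févotte and Idier [2011], who covered $0<\beta<1$. They also formulated majorization–equalization, the principle that an update need only preserve the value of an auxiliary function. Our sufficiency proofs use this principle and the Jensen bounds common to all these papers. Theorem 4 shows that a bound of this kind, namely (3.9), exists whenever descent holds.

Other work obtains descent by changing the update. This includes the exponents of Yang and Oja [2011], the negative binomial scheme of Gouvert et al. [2020], and the general tensor updates of Hood and Schein [2026]. These results do not determine when (2.2) itself is monotonic.

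### 5.2 Matrix divergences

The closest work to Theorem 7 concerns the LogDet loss, for which Yoshii et al. [2013] and Zhou et al. [2019] derived monotonic multiplicative algorithms. Descent of (2.2) for that loss follows from their inverse inequality and equalization, and we claim no novelty for it. Update (3.15) applies equalization to the matrix geometric mean step used in that literature.

The von Neumann divergence also appears there as a loss [Yoshii, 2018], but we know of no earlier descent proof for (2.2) in that case, or of any classification. Soh and Varvitsiotis [2021] give a different noncommutative extension of the Lee–Seung method, in which scalar data are fitted by traces of products under squared error.
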